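# ASYMPTOTICALLY SHARP RESIDUAL BOUNDS FOR λ-HYBRID MAPPINGS AND SIGN-REVERSED STRICT PSEUDOCONTRACTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reversing one sign in the definition of a $k$-strict pseudocontraction, $0\le k<1$, gives a class of possibly discontinuous mappings. Up to a relaxation, these are the $\lambda$-hybrid mappings with $\lambda\le1$. Consider the $\lambda$-hybrid self-mappings of an infinite-dimensional Hilbert space that have a fixed point within distance $D$ of a given point. We prove that the smallest residual a deterministic method can guarantee among $n$ evaluated points is asymptotic to $2\sqrt{2-\lambda}\,D/n$. We determine it within a factor $\sqrt8$ for all $n$ and $\lambda$. The reversed sign therefore costs asymptotically the factor $\sqrt{(1+k)/(1-k)}$. We also show that the best iterate of a relaxed Halpern method has the optimal order without knowledge of $n$ or $\lambda$, and we apply the upper bounds to resolvents computed with a fixed relative error.

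**AMS Subject Classification:** 47H09, 47H10, 47J26, 65Y20

**Key Words:** $\lambda$-hybrid mapping, nonspreading mapping, strictly pseudocontractive mapping, Halpern iteration, lower bound, equilibrium problem

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty convex subset of $H$. For $T:C\to C$, the number $\|x-Tx\|$ is the *residual* of $T$ at $x$. Following Aoyama, Iemoto, Kohsaka and Takahashi [2], we call $T$ *$\lambda$-hybrid* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+2(1-\lambda)\langle x-Tx,\,y-Ty\rangle \tag{1.1}$$

for all $x,y\in C$. The values $\lambda=1$, $\lambda=\frac12$ and $\lambda=0$ give the nonexpansive mappings, the hybrid mappings [18] and the nonspreading mappings [9]. Only the identity satisfies (1.1) with $\lambda>1$. We therefore assume $\lambda\le1$, and we write

$$\gamma=2-\lambda\ge1 .$$

Let $0\le k<1$. A mapping $U$ is *$k$-strictly pseudocontractive* [3] if

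$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x-(I-U)y\|^2. \tag{1.2}$$

In 2011, Kumam and Plubtieng [10, Section 5.3] applied their hybrid projection methods to this class. The definition printed there is

$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x+(I-U)y\|^2. \tag{1.3}$$

The plus sign is evidently a misprint, but (1.3) defines a class of independent interest. It contains the nonexpansive mappings, and it agrees with (1.2) whenever $y$ is a fixed point. An argument that only compares iterates with fixed points cannot distinguish the two classes.

They are nevertheless different. For $k>0$, define $U$ on $\mathbb R$ by $Ux=0$ for $x\le1$ and $Ux=-\sqrt k$ for $x>1$. If $x\le1<y$, then $(y-x)+(x+y+\sqrt k)>2$, so

$$(y-x)^2+k(x+y+\sqrt k)^2\ge\frac{4k}{1+k}\ge k.$$

Thus $U$ satisfies (1.3) and is discontinuous. In general, $kI+(1-k)U$ is nonexpansive under (1.2), whereas under (1.3) it is $\lambda$-hybrid with $\gamma=(1+k)/(1-k)$; see Lemma 2.1. This leads to the question studied here.

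*How much harder is it to find a point of small residual under (1.3) than under (1.2)?*

For nonexpansive mappings the optimal rate is known. Halpern's method [6], with its usual coefficients, is

$$x_1=u,\qquad x_{j+1}=\frac1{j+1}u+\frac j{j+1}Tx_j. \tag{1.4}$$

Sabach and Shtern [16] obtained a residual of order $1/n$ for a method of this kind. Lieder [11] and Kim [7] found the sharp constant, and Park and Ryu [15] proved the matching lower bound.

**Theorem 1.1.** (see [7, 11, 15]) *Let $T:H\to H$ be nonexpansive with a fixed point $p$. Then (1.4) satisfies $\|x_n-Tx_n\|\le2\|u-p\|/n$. In sufficiently large dimension, no deterministic method using $n-1$ evaluations of $T$ guarantees a smaller residual.*

More recently, Yoon, Kim, Suh and Ryu [20] found a second exactly optimal method, the dual Halpern method. Diakonikolas [5] obtained the order $1/n$ for certain mildly expansive Lipschitz mappings. These results do not cover discontinuous mappings.

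For $\lambda$-hybrid and related mappings there are fixed point, ergodic, and weak and strong convergence theorems; see [2, 8, 9, 14]. The best general residual estimate known to us for $\lambda<1$ is the one valid for all quasi-nonexpansive mappings: the iteration $x_{j+1}=\frac12(x_j+Tx_j)$ gives

$$\min_{j\le n}\|x_j-Tx_j\|\le 2\|x_1-p\|/\sqrt n .$$

In this paper we show that the order $1/n$ holds for every $\lambda\le1$, and we find its sharp asymptotic constant. A *deterministic $n$-point method* chooses $x_1\in H$, and then chooses each $x_j$, $j\le n$, as a function of $Tx_1,\dots,Tx_{j-1}$. Let $H$ be infinite-dimensional, fix $u\in H$, and put

$$E_n(\lambda)=\inf_{\text{methods}}\ \sup_T\ \min_{j\le n}\|x_j-Tx_j\|. \tag{1.5}$$

The supremum is over the $\lambda$-hybrid mappings $T:H\to H$ having a fixed point within distance $1$ of $u$. If this distance is $D$, the value is multiplied by $D$. We prove that

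$$\sqrt{\frac{4\gamma}{n(n+\gamma-1)}}\le E_n(\lambda)\le\sqrt{\frac{32\gamma}{n(n+4\gamma)}},\qquad \lim_{n\to\infty}nE_n(\lambda)=2\sqrt{2-\lambda}. \tag{1.6}$$

The upper bounds are proved in Section 3, for self-mappings of any convex set. The lower bound is proved in Section 4. Section 5 treats inexact resolvents and answers the question above.

## 2. Preliminaries

For $a,b,x,y\in H$ and $t\in[0,1]$, expansion gives

$$(1-t)\langle a,x\rangle+t\langle b,y\rangle-\big\langle(1-t)a+tb,\,(1-t)x+ty\big\rangle=t(1-t)\langle a-b,x-y\rangle. \tag{2.1}$$

We use definitions (1.1)–(1.3) also for mappings from an arbitrary subset of $H$ into $H$.

**Lemma 2.1.** (i) *With $a=x-Tx$ and $b=y-Ty$, inequality (1.1) is equivalent to*

$$2\langle a-b,x-y\rangle\ge\|a\|^2+\|b\|^2-2\gamma\langle a,b\rangle. \tag{2.2}$$

(ii) *Let $0\le k<1$ and $T=kI+(1-k)U$. Then $U$ satisfies (1.2) if and only if $T$ is nonexpansive. It satisfies (1.3) if and only if $T$ is $\lambda$-hybrid with $\gamma=(1+k)/(1-k)$.*

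*Proof.* For (i), expand $\|Tx-Ty\|^2=\|(x-y)-(a-b)\|^2$.

For (ii), put $a'=x-Ux$ and $b'=y-Uy$. The same expansion turns (1.2) and (1.3) into

$$2\langle a'-b',x-y\rangle\ge(1-k)(\|a'\|^2+\|b'\|^2)-2(1\mp k)\langle a',b'\rangle,$$

with the upper and lower sign, respectively. Multiply by $1-k$ and use $a=(1-k)a'$, $b=(1-k)b'$. □

We say that a set $\Gamma\subset H\times H$ satisfies *condition $(M_\gamma)$* if

$$2\sum_i\mu_i\langle a_i,x_i\rangle-2M\langle\bar a,\bar x\rangle\ \ge\ \sum_i\mu_i\|a_i\|^2-\gamma M\|\bar a\|^2 \tag{2.3}$$

for every finite family $(x_i,a_i)\in\Gamma$ and all weights $\mu_i>0$. Here $M=\sum_i\mu_i$, and $\bar x,\bar a$ are the weighted means. The condition is unchanged if all the $x_i$ are translated by the same vector.

**Lemma 2.2.** (i) *If $T$ is $\lambda$-hybrid, the graph of $I-T$ satisfies $(M_\gamma)$.*

(ii) *If $\Gamma$ satisfies $(M_\gamma)$ and contains $(p,0)$ and $(x,a)$, then*

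$$2\langle a,x-p\rangle\ge\|a\|^2. \tag{2.4}$$

*Proof.* For (i), write (2.2) for $x_i,x_j$, multiply by $\mu_i\mu_j/(2M)$, and sum over all $i,j$. For (ii), give the two pairs the weights $1$ and $t$ in (2.3), divide by $t$, and let $t\downarrow0$. □

The Kirszbraun–Valentine theorem [19] states that a nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. The standard device of adding one orthogonal direction for each point transfers it to our class.

**Lemma 2.3.** *Every $\lambda$-hybrid mapping $T$ from a nonempty set $E\subset H$ into $H$ extends to a $\lambda$-hybrid mapping of $H$ into itself.*

*Proof.* Put $R=I-\gamma(I-T)$. Inequality (2.2) is equivalent to

$$\|Rx-Ry\|^2\le\|x-y\|^2+\gamma(\gamma-1)\big(\|x-Tx\|^2+\|y-Ty\|^2\big). \tag{2.5}$$

Let $\{\delta_x\}$ be the canonical basis of $\ell^2(E)$. For $x\in E$ set

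$$\hat x=\big(x,\ \sqrt{\gamma(\gamma-1)}\,\|x-Tx\|\,\delta_x\big)\in H\oplus\ell^2(E).$$

By (2.5), the mapping $\hat x\mapsto Rx$ is nonexpansive. Let $\hat R$ be a nonexpansive extension to $H\oplus\ell^2(E)$.

For $z\notin E$, define $Rz=\hat R(z,0)$ and $Tz=z-(z-Rz)/\gamma$. Then $R$ is nonexpansive on $H\setminus E$, and for $x\in E$, $z\notin E$,

$$\|Rx-Rz\|^2\le\|x-z\|^2+\gamma(\gamma-1)\|x-Tx\|^2 .$$

Hence (2.5) holds on all of $H$. □

## 3. Main Theorems

We study two methods. The first attains the sharp asymptotic constant. The second attains the optimal order and has no parameters.

### 3.1. The Moving Anchor Method

The following scheme is a relaxed form of the dual Halpern method of [20]. That method is recovered by taking $\rho_j=1$ and $r_j=n-j$ in (3.1).

**Theorem 3.1.** *Let $T:C\to C$ be $\lambda$-hybrid with a fixed point $p$. Let $u\in C$ and $D=\|u-p\|$. Given $1\ge\rho_1\ge\dots\ge\rho_n>0$, put*

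$$r_j=2\gamma+\sum_{i=j+1}^n\rho_i\quad(0\le j\le n),\qquad \alpha_j=\frac{\rho_j}{r_{j-1}}\quad(1\le j\le n).$$

*Define points of $C$ by*

$$\begin{cases}u_0=x_1=u,\\ y_j=(1-\rho_j)x_j+\rho_jTx_j,\\ u_j=(1-\alpha_j)u_{j-1}+\alpha_jx_j,\\ x_{j+1}=\alpha_ju_j+(1-\alpha_j)y_j,\qquad j=1,\dots,n.\end{cases} \tag{3.1}$$

*Then*

$$\sum_{j=1}^n(1-\rho_j)\Big(\frac1{r_j}-\frac1{r_{j-1}}\Big)\|x_j-Tx_j\|^2\le\frac{2D^2}{r_0^2}. \tag{3.2}$$

*Proof.* Put $a_j=x_j-Tx_j$ for $j\ge1$, and put $(x_0,a_0)=(p,0)$. We apply (2.3) with the weights

$$\mu_0=\frac1{r_0},\qquad \mu_j=\frac1{r_j}-\frac1{r_{j-1}}=\frac{\alpha_j}{r_j}.$$

Note that $\mu_0+\dots+\mu_j=1/r_j$ and $r_j=(1-\alpha_j)r_{j-1}$.

We first identify the weighted means. Let $b_j=(u_j-x_{j+1})/r_j$, so that $b_0=0$. From (3.1),

$$u_j-x_{j+1}=(1-\alpha_j)\big[(1-\alpha_j)(u_{j-1}-x_j)+\rho_ja_j\big].$$

Division by $r_j$ gives

$$b_j=(1-\alpha_j)b_{j-1}+\alpha_ja_j. \tag{3.3}$$

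Thus $b_j$ is the weighted mean of $a_0,\dots,a_j$.

The weighted mean $\bar x_j$ of $x_0,\dots,x_j$ obeys the same recursion as $u_j$, with initial value $p$. Hence $u_j-\bar x_j=r_je$, where $e=(u-p)/r_0$. It follows that

$$x_j-\bar x_{j-1}=r_{j-1}(e-b_{j-1}). \tag{3.4}$$

Next we compute the left side of (2.3). Put

$$d_j=b_j-b_{j-1}=\alpha_j(a_j-b_{j-1}),\qquad K_j=\sum_{i=0}^j\mu_i\langle a_i,x_i\rangle-\frac1{r_j}\langle b_j,\bar x_j\rangle .$$

Identity (2.1) with $t=\alpha_j$, divided by $r_j$, together with (3.4), gives

$$K_j-K_{j-1}=\frac{\alpha_j}{r_{j-1}}\langle a_j-b_{j-1},x_j-\bar x_{j-1}\rangle=\langle d_j,e-b_{j-1}\rangle .$$

Since $K_0=0$ and $2\langle d_j,b_{j-1}\rangle=\|b_j\|^2-\|b_{j-1}\|^2-\|d_j\|^2$, we obtain

$$2K_n=2\langle b_n,e\rangle-\|b_n\|^2+\sum_{j=1}^n\|d_j\|^2. \tag{3.5}$$

A second use of (2.1) and (3.3) gives

$$\mu_j\|a_j\|^2+\frac{\|b_{j-1}\|^2}{r_{j-1}}-\frac{\|b_j\|^2}{r_j}=\frac{\alpha_j}{r_{j-1}}\|a_j-b_{j-1}\|^2=\frac{\|d_j\|^2}{\rho_j}.$$

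Multiply by $\rho_j$ and sum. With $\rho_{n+1}=0$, this yields

$$\sum_{j=1}^n\|d_j\|^2=\sum_{j=1}^n\rho_j\mu_j\|a_j\|^2-\sum_{j=1}^n(\rho_j-\rho_{j+1})\frac{\|b_j\|^2}{r_j}\le\sum_{j=1}^n\rho_j\mu_j\|a_j\|^2. \tag{3.6}$$

Finally, the total weight is $1/r_n=1/(2\gamma)$, so (2.3) reads

$$2K_n\ge\sum_{j=1}^n\mu_j\|a_j\|^2-\tfrac12\|b_n\|^2 .$$

Combining this with (3.5) and (3.6), we get

$$\sum_{j=1}^n(1-\rho_j)\mu_j\|a_j\|^2\le2\langle b_n,e\rangle-\tfrac12\|b_n\|^2\le2\|e\|^2,$$

which is (3.2). □

Two choices of the parameters give the upper bounds in (1.6).

**Corollary 3.2.** *In Theorem 3.1 the following hold.*

(i) *If $\rho_j=\frac12$ for all $j$, then*

$$\min_{j\le n}\|x_j-Tx_j\|^2\le\frac{32\gamma D^2}{n(n+4\gamma)}.$$

(ii) *Let $n>\gamma$, $\theta=(\gamma/n)^{1/3}$ and $m=\lceil\theta n\rceil$. If $\rho_j=1$ for $j\le n-m$ and $\rho_j=\theta$ for $j>n-m$, then*

$$\min_{j\le n}\|x_j-Tx_j\|^2\le\frac{1+2\theta}{(1-\theta)^3}\cdot\frac{4\gamma D^2}{n^2}.$$

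*Proof.* In case (i), $r_0=2\gamma+n/2$, and the coefficients on the left of (3.2) have sum $n/(8\gamma r_0)$.

In case (ii), $r_0\ge2\gamma+n-m\ge(1-\theta)n$. Since $\gamma/(\theta m)\le\theta$, the coefficients have sum

$$(1-\theta)\Big(\frac1{2\gamma}-\frac1{2\gamma+\theta m}\Big)\ge\frac{1-\theta}{2\gamma(1+2\theta)}.$$

In each case, divide (3.2) by this sum. □

### 3.2. The Halpern Method

Scheme (3.1) uses $n$ and $\lambda$. We now show that (1.4), applied to $\frac12(I+T)$, loses only an absolute factor. We have not tried to make that factor small.

The usual proof for nonexpansive mappings compares two consecutive iterates. Here we compare all the iterates in a window of length of order $\sqrt{\gamma n}$.

**Theorem 3.3.** *Let $T:C\to C$ be $\lambda$-hybrid with a fixed point $p$. Let $u\in C$ and $D=\|u-p\|$, and define*

$$x_1=u,\qquad x_{j+1}=\frac1{j+1}u+\frac j{j+1}\cdot\frac{x_j+Tx_j}2. \tag{3.7}$$

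*Then, for every $n\ge1$,*

$$\frac1n\sum_{j=1}^nj^2\|x_j-Tx_j\|^2\le5200\min\{n,\gamma\}\,D^2. \tag{3.8}$$

*In particular, $\min_{j\le n}\|x_j-Tx_j\|\le125\sqrt{\min\{n,\gamma\}}\,D/n$.*

*Proof.* Translate so that $u=0$, and put $a_j=x_j-Tx_j$. By (2.4) and induction, $\|x_j-p\|\le D$ and $\|a_j\|\le2D$. All series below therefore converge absolutely.

For $j\ge1$ put

$$X_j=jx_j,\qquad h_j=X_{j+1}-X_j=-\tfrac j2a_j,$$

$$\psi_j=\tfrac j2\big(\|a_j\|^2-2\langle a_j,x_j\rangle\big)=\frac{\|X_{j+1}\|^2-\|X_j\|^2+\|h_j\|^2}{j}.$$

Let these three quantities be zero for $j\le0$, and note that $X_1=0$. Inequality (2.4) and summation by parts give, respectively,

$$\psi_j\le2\langle h_j,p\rangle,\qquad \sum_{j=1}^t\psi_j\ge\frac1t\Big(\|X_{t+1}\|^2+\sum_{j=1}^t\|h_j\|^2\Big)\ge0. \tag{3.9}$$

Consequently,

$$\sum_{j=1}^nj^2\|a_j\|^2=4\sum_{j=1}^n\|h_j\|^2\le4\big(2nD\|X_{n+1}\|-\|X_{n+1}\|^2\big)\le4n^2D^2.$$

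This proves (3.8) when $n<484\gamma$.

Assume now that $n\ge484\gamma$, and set

$$\ell=\lceil10\sqrt{\gamma n}\,\rceil,\qquad q=1-\frac1n,\qquad \Lambda=\sum_{s=0}^{\ell-1}q^s .$$

Then $\ell\le11\sqrt{\gamma n}\le n/2$, so $q^\ell\ge\frac12$ and $\Lambda\ge\ell/2$. Define

$$Y_t=\sum_{s=0}^{\ell-1}X_{t-s},\qquad \Phi(s)=\Big(\sum_{t\ge1}q^t\|X_{t+1}-X_{t+1-s}\|^2\Big)^{1/2}.$$

We first obtain an inequality for each window. For $t\ge1$, apply (2.3) to the positive indices $j$ with $t-\ell<j\le t$, using the weights $\mu_j=j$. Let $M_t$ be the sum of these weights. Since $\sum\mu_jx_j=Y_t$ and $\sum\mu_ja_j=-2(Y_{t+1}-Y_t)$, the result is

$$M_t\sum_{s=0}^{\ell-1}\psi_{t-s}\le\|Y_{t+1}\|^2-\|Y_t\|^2+(2\gamma-1)\|Y_{t+1}-Y_t\|^2. \tag{3.10}$$

For $t\ge\ell$ we have $M_t=\ell\big(t-\frac{\ell-1}2\big)$. For $t<\ell$, the number $M_t$ is at least this value, and the sum in (3.10) is nonnegative by (3.9). We may therefore replace $M_t$ by $\ell\big(t-\frac{\ell-1}2\big)$ for every $t$.

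After this replacement, multiply (3.10) by $q^t$ and sum over $t\ge1$. Using $Y_1=0$ and $Y_{t+1}-Y_t=X_{t+1}-X_{t+1-\ell}$, we get

$$\ell\Lambda\sum_{j\ge1}q^jj\psi_j-\omega\sum_{j\ge1}q^j\psi_j\le\frac1n\sum_{t\ge1}q^t\|Y_{t+1}\|^2+(2\gamma-1)\Phi(\ell)^2,$$

where $\omega=\ell\sum_{s=0}^{\ell-1}q^s\big(\frac{\ell-1}2-s\big)$. Pairing $s$ with $\ell-1-s$ and using $|q^s-q^{s'}|\le|s-s'|/n$ shows that

$$0\le\omega\le\frac\ell n\sum_{s=0}^{\ell-1}\Big(s-\frac{\ell-1}2\Big)^2\le\frac{\ell^4}{12n}.$$

Moreover, $\sum_jq^jj\psi_j=\frac1n\sum_jq^j\|X_{j+1}\|^2+\Phi(1)^2$. Hence

$$\ell\Lambda\Phi(1)^2+\frac Vn-(2\gamma-1)\Phi(\ell)^2\le\omega\sum_{j\ge1}q^j\psi_j, \tag{3.11}$$

where

$$V=\sum_{t\ge1}q^t\Big(\ell\sum_{s=0}^{\ell-1}\|X_{t+1-s}\|^2-\|Y_{t+1}\|^2\Big).$$

Next we bound $V$ from below. The expression in parentheses is the sum of $\|X_{t+1-s}-X_{t+1-s'}\|^2$ over $0\le s<s'<\ell$. Thus

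$$V=\sum_{0\le s<s'<\ell}q^s\,\Phi(s'-s)^2\ge\frac12\sum_{s=1}^{\ell-1}(\ell-s)\Phi(s)^2 .$$

The triangle inequality gives $\Phi(\ell)\le\Phi(s)+\Phi(\ell-s)$. By the Cauchy–Schwarz inequality,

$$(\ell-s)\Phi(s)^2+s\,\Phi(\ell-s)^2\ge\frac{s(\ell-s)}\ell\,\Phi(\ell)^2 .$$

Summing over $1\le s<\ell$ gives $V\ge\frac{\ell^2-1}{24}\Phi(\ell)^2$. Since $2\gamma\le\ell^2/(50n)$, it follows that

$$\frac Vn-(2\gamma-1)\Phi(\ell)^2\ge\frac{\ell^2}{48n}\Phi(\ell)^2. \tag{3.12}$$

For the right side of (3.11), observe that

$$\Lambda\sum_{j\ge1}q^jh_j=\sum_{t\ge1}q^t(X_{t+1}-X_{t+1-\ell}),$$

and that this vector has norm at most $\sqrt n\,\Phi(\ell)$. By (3.9),

$$\omega\sum_{j\ge1}q^j\psi_j\le\frac{2\omega\sqrt n\,D}{\Lambda}\Phi(\ell)\le\frac{\ell^3D}{3\sqrt n}\Phi(\ell). \tag{3.13}$$

Inequalities (3.11)–(3.13) yield

$$\frac{\ell^2}2\Phi(1)^2\le\frac{\ell^3D}{3\sqrt n}\Phi(\ell)-\frac{\ell^2}{48n}\Phi(\ell)^2\le\frac43\ell^4D^2 .$$

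Finally, $q^n\ge\frac14$, so

$$\sum_{j=1}^nj^2\|a_j\|^2\le16\,\Phi(1)^2\le\frac{128}3\cdot121\,\gamma nD^2\le5200\,\gamma nD^2 .$$

This proves (3.8). The last assertion follows from $\sum_{j\le n}j^2\ge n^3/3$. □

**Remark 3.4.** The estimates of this section use $T$ only through (2.3) and its consequence (2.4). With $C=H$, they therefore remain valid if $Tx_j$ is replaced throughout by $x_j-a_j$, provided that the pairs $(x_j,a_j)$ and $(p,0)$ lie in a set satisfying $(M_\gamma)$.

## 4. Lower Bounds

We use a resisting oracle in the sense of Nemirovsky and Yudin [13]: the mapping is constructed while the method runs. Each answer is chosen so that (1.1) holds with equality against all earlier answers.

**Theorem 4.1.** *Let $\lambda\le1$, $\dim H\ge2n$, $u\in H$ and $D>0$. For every deterministic $n$-point method there is a $\lambda$-hybrid mapping $T:H\to H$, with a fixed point $p$ satisfying $\|u-p\|\le D$, for which*

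$$\min_{j\le n}\|x_j-Tx_j\|^2\ge\frac{4\gamma D^2}{n(n+\gamma-1)}.$$

*Proof.* Condition (1.1) is invariant under translation and scaling of the space. We may thus assume that $u=0$ and $D=\sqrt n/2$. A repeated point receives its previous answer and is not counted again. So let $x_1,x_2,\dots$ denote the distinct points chosen, of which there are at most $n$.

We answer $Tx_j=x_j-a_j$. By induction on $j$ we construct orthonormal vectors $e_1,\dots,e_j$, and vectors $a_j,w_j$ in their span, such that

$$\langle a_i,x_l\rangle+\langle a_l,x_i\rangle+1=\begin{cases}\gamma\langle a_i,a_l\rangle,&i\ne l,\\ \|a_i\|^2,&i=l,\end{cases}\qquad(i,l\le j), \tag{4.1}$$

$$\langle a_i,w_j\rangle=1\quad(i\le j),\qquad\|w_j\|^2\le j. \tag{4.2}$$

Start with $w_0=0$. Suppose that the construction is complete up to $j-1$ and that the method chooses $x_j$.

For $\xi\in\mathbb R^{j-1}$ write $b(\xi)=\sum_i\xi_ia_i$ and $s(\xi)=\sum_i\xi_i$. Let $B$ be the matrix with entries $B_{il}=\langle\gamma a_i-x_i,a_l\rangle$ for $i,l<j$. Multiplying (4.1) by $\xi_i\xi_l$ and summing, we find

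$$2\xi^{\mathsf T}B\xi=\gamma\|b(\xi)\|^2+s(\xi)^2+(\gamma-1)\sum_{i<j}\xi_i^2\|a_i\|^2. \tag{4.3}$$

We claim that the linear system

$$(B\xi)_i=1+\langle a_i,x_j\rangle\qquad(i<j) \tag{4.4}$$

has a solution. Indeed, if $B^{\mathsf T}\eta=0$, then (4.3) gives $b(\eta)=0$ and $s(\eta)=0$. Hence $\eta$ is orthogonal to the right side of (4.4), which proves the claim.

Fix a solution $\xi$ and write $b=b(\xi)$, $s=s(\xi)$. When $j=1$, this means $b=0$ and $s=0$. By (4.4), $\xi^{\mathsf T}B\xi=s+\langle b,x_j\rangle$. Thus (4.3) implies

$$1+2\langle b,x_j\rangle\ge(1-s)^2+\gamma\|b\|^2. \tag{4.5}$$

Since $\gamma\ge1$, the number

$$t=\big(1+2\langle b,x_j\rangle-\|b\|^2\big)^{1/2}$$

is well defined and $t\ge|1-s|$. Choose $\tau\in[-1,1]$ with $\tau t=1-s$. Choose also a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1},x_1,\dots,x_j$, which is possible because $\dim H\ge2n$. Put

$$a_j=b+te_j,\qquad w_j=w_{j-1}+\tau e_j .$$

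The new equations in (4.1) with $i\ne l$ are exactly (4.4). The new equation with $i=l=j$ follows from the definition of $t$. Since $\langle b,w_{j-1}\rangle=s$, we have $\langle a_j,w_j\rangle=s+\tau t=1$. The rest of (4.2) follows from the choice of $e_j$ and from $|\tau|\le1$. This completes the induction.

Next we estimate the residual. By (4.1) and (4.5), $\|a_j\|^2\ge(1-s)^2+\gamma\|b\|^2$. The Cauchy–Schwarz inequality gives

$$1=(1-s)+\langle b,w_{j-1}\rangle\le\big((1-s)^2+\gamma\|b\|^2\big)^{1/2}\Big(1+\frac{j-1}\gamma\Big)^{1/2}.$$

Therefore

$$\|a_j\|^2\ge\frac\gamma{\gamma+j-1}\ge\frac\gamma{n+\gamma-1}=\frac{4\gamma D^2}{n(n+\gamma-1)}. \tag{4.6}$$

Finally, we show that the answers come from an admissible mapping. Let $w$ be the last vector $w_j$ constructed, and put $p=-w/2$. Then $\|p\|\le D$. By (4.1) and (4.2),

$$2\langle a_j,x_j-p\rangle=\|a_j\|^2>0 .$$

In particular $p\ne x_j$ for every $j$, so we may set $Tp=p$. For $i\ne l$, equations (4.1) give

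$$2\langle a_i-a_l,x_i-x_l\rangle=\|a_i\|^2+\|a_l\|^2-2\gamma\langle a_i,a_l\rangle .$$

Thus (2.2) holds with equality for any two distinct points among $p$ and the $x_j$. For equal points it holds because $\gamma\ge1$.

By Lemma 2.3, $T$ extends to a $\lambda$-hybrid mapping of $H$. Applied to this extension, the method chooses the same points, and their residuals satisfy (4.6). □

Combining Theorem 4.1 with Corollary 3.2, we obtain the result announced in (1.6).

**Theorem 4.2.** *Let $H$ be infinite-dimensional, let $\lambda\le1$, and let $E_n(\lambda)$ be the deterministic minimax residual (1.5). For every $n\ge1$,*

$$\frac{4\gamma}{n(n+\gamma-1)}\le E_n(\lambda)^2\le\frac{32\gamma}{n(n+4\gamma)}.$$

*Moreover, $nE_n(\lambda)\to2\sqrt{2-\lambda}$ as $n\to\infty$.*

*Proof.* The two inequalities are Theorem 4.1 and Corollary 3.2(i). The limit follows from Theorem 4.1 and Corollary 3.2(ii), in which $\theta\to0$. □

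**Corollary 4.3.** *In an infinite-dimensional Hilbert space, the deterministic minimax residual (1.5) is asymptotic to $2\sqrt2/n$ for nonspreading mappings and to $\sqrt6/n$ for hybrid mappings.*

**Remark 4.4.** Up to absolute factors, $E_n(\lambda)$ equals $n^{-1/2}$ for $n\le\gamma$ and $\sqrt\gamma/n$ for $n\ge\gamma$. Acceleration beyond the quasi-nonexpansive rate thus begins after about $\gamma$ evaluations. The single iteration (3.7) has the optimal order in both ranges.

We do not determine the exact value of $E_n(\lambda)$ for $n\ge2$ and $\lambda<1$. Our lower bound does not cover randomized methods, and we do not claim the order $1/n$ for the last iterate of (3.7).

## 5. Applications

### 5.1. Equilibrium Problems

Let $G:C\times C\to\mathbb R$ be monotone, that is, $G(y,z)+G(z,y)\le0$ for all $y,z\in C$. A point $p\in C$ solves the equilibrium problem if $G(p,y)\ge0$ for all $y\in C$.

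Fix $c>0$ and $\sigma\in[0,1)$. An *approximate resolvent* at $x\in H$ is a triple $(z,v,\varepsilon)\in C\times H\times[0,\infty)$ such that

$$G(z,y)\ge\langle v,y-z\rangle-\varepsilon\quad\text{for all }y\in C, \tag{5.1}$$

$$\|cv+z-x\|^2+2c\varepsilon\le\sigma^2\|z-x\|^2. \tag{5.2}$$

Condition (5.2) is the relative error criterion of Solodov and Svaiter [17]. For $\sigma=0$, the point $z$ is the exact resolvent used in [10, Section 5.1].

**Theorem 5.1.** *Let $G$ be monotone and let $p$ solve its equilibrium problem. Let $u\in H$, $D=\|u-p\|$ and $\gamma=1/(1-\sigma^2)$. Run (3.1) with $\rho_j=\frac12$ and with $x_j-cv_j$ in place of $Tx_j$, where $(z_j,v_j,\varepsilon_j)$ is an approximate resolvent at $x_j$. Then some $j\le n$ satisfies*

$$\|v_j\|\le\frac{\sqrt{32\gamma}\,D}{cn},\qquad\varepsilon_j\le\frac{16\gamma(\gamma-1)D^2}{cn^2}. \tag{5.3}$$

*Proof.* Let $\Gamma$ consist of the pairs $(x,cv)$ arising from approximate resolvents. The triple $(p,0,0)$ shows that $(p,0)\in\Gamma$. We verify $(M_\gamma)$, and we may assume that the weights have sum $1$.

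Monotonicity gives $\sum_{i,l}\mu_i\mu_lG(z_i,z_l)\le0$. By (5.1),

$$\sum_i\mu_i\langle v_i,z_i\rangle-\langle\bar v,\bar z\rangle\ge-\sum_i\mu_i\varepsilon_i. \tag{5.4}$$

Put $a_i=cv_i$ and $w_i=x_i-z_i$. Condition (5.2) is equivalent to

$$2\langle a_i,w_i\rangle-2c\varepsilon_i\ge\|a_i\|^2+\gamma^{-1}\|w_i\|^2. \tag{5.5}$$

Using (5.4), (5.5) and the convexity of the squared norm, we obtain

$$\begin{aligned}2\sum_i\mu_i\langle a_i,x_i\rangle-2\langle\bar a,\bar x\rangle&\ge\sum_i\mu_i\|a_i\|^2+\gamma^{-1}\|\bar w\|^2-2\langle\bar a,\bar w\rangle\\&\ge\sum_i\mu_i\|a_i\|^2-\gamma\|\bar a\|^2.\end{aligned}$$

So $(M_\gamma)$ holds. Remark 3.4 and Corollary 3.2(i) give the first bound in (5.3).

Since $2\langle a_j,w_j\rangle-\gamma^{-1}\|w_j\|^2\le\gamma\|a_j\|^2$, inequality (5.5) also gives $2c\varepsilon_j\le(\gamma-1)\|a_j\|^2$. The second bound follows. □

### 5.2. Maximal Monotone Operators

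Let $A\subset H\times H$ be maximal monotone. For $\varepsilon\ge0$, write $v\in A^\varepsilon z$ if $\langle v-y^*,z-y\rangle\ge-\varepsilon$ for all $(y,y^*)\in A$.

Under criterion (5.2), Monteiro and Svaiter [12] proved a pointwise residual bound of order $n^{-1/2}$ for the hybrid proximal extragradient method. Alves, Monteiro and Svaiter [1] used regularization to reach the order $1/n$ up to a logarithmic factor. For a constant step $c$, the next bound has no logarithm.

**Theorem 5.2.** *Let $A$ be maximal monotone with $0\in Ap$, and let $c>0$ and $\sigma\in[0,1)$ be fixed. Then the method of Theorem 5.1, with (5.1) replaced by $v\in A^\varepsilon z$, satisfies (5.3).*

*Proof.* Only (5.4) has to be checked. It is part of the transportation formula of [4], and we include the short argument.

Since $A$ is maximal monotone, $I+A$ is onto. Choose $(y,y^*)\in A$ with $y+y^*=\bar z+\bar v$. Averaging the inequalities $\langle v_i-y^*,z_i-y\rangle\ge-\varepsilon_i$ gives

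$$\sum_i\mu_i\langle v_i,z_i\rangle-\langle\bar v,\bar z\rangle+\langle\bar v-y^*,\bar z-y\rangle\ge-\sum_i\mu_i\varepsilon_i .$$

The last term on the left equals $-\|\bar z-y\|^2$, so (5.4) holds. □

### 5.3. Strictly Pseudocontractive Mappings

We return to the question of the introduction. Define $E_n^-(k)$ and $E_n^+(k)$ as in (1.5), taking the supremum over the mappings $U:H\to H$ that have a fixed point within distance $1$ of $u$ and satisfy (1.2) and (1.3), respectively.

**Theorem 5.3.** *Let $H$ be infinite-dimensional and $0\le k<1$. Then*

$$\lim_{n\to\infty}nE_n^+(k)=\frac{2\sqrt{1+k}}{(1-k)^{3/2}},\qquad \lim_{n\to\infty}\frac{E_n^+(k)}{E_n^-(k)}=\sqrt{\frac{1+k}{1-k}}.$$

*The first limit is attained by the method of Corollary 3.2(ii), applied to $kI+(1-k)U$ with $\gamma=(1+k)/(1-k)$.*

*Proof.* The correspondence $U\mapsto T=kI+(1-k)U$ is a bijection of the self-mappings of $H$. It preserves fixed points and multiplies residuals by $1-k$. An evaluation of either mapping determines the value of the other.

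By Lemma 2.1(ii),

$$E_n^-(k)=\frac{E_n(1)}{1-k},\qquad E_n^+(k)=\frac1{1-k}\,E_n\Big(\frac{1-3k}{1-k}\Big).$$

The assertions now follow from Theorem 4.2 and Corollary 3.2(ii). □

## References

[1] M.M. Alves, R.D.C. Monteiro, B.F. Svaiter, Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds, *SIAM J. Optim.*, **26** (2016), 2730-2743.

[2] K. Aoyama, S. Iemoto, F. Kohsaka, W. Takahashi, Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces, *J. Nonlinear Convex Anal.*, **11** (2010), 335-343.

[3] F.E. Browder, W.V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, **20** (1967), 197-228.

[4] R.S. Burachik, C.A. Sagastizábal, B.F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications, In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht (1999), 25-43.

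[5] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, Preprint (2025).

[6] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.

[7] D. Kim, Accelerated proximal point method for maximally monotone operators, *Math. Program.*, **190** (2021), 57-87.

[8] P. Kocourek, W. Takahashi, J.-C. Yao, Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces, *Taiwanese J. Math.*, **14** (2010), 2497-2511.

[9] F. Kohsaka, W. Takahashi, Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces, *Arch. Math.*, **91** (2008), 166-177.

[10] P. Kumam, S. Plubtieng, Convergence theorems by hybrid methods for monotone mappings and a countable family of nonexpansive mappings and its applications, *Int. J. Pure Appl. Math.*, **70** (2011), 81-107.

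[11] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), 405-418.

[12] R.D.C. Monteiro, B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM J. Optim.*, **20** (2010), 2755-2787.

[13] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[14] M.O. Osilike, F.O. Isiogugu, Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces, *Nonlinear Anal.*, **74** (2011), 1814-1822.

[15] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, In: *Proc. 39th International Conference on Machine Learning*, PMLR **162** (2022).

[16] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640-660.

[17] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.*, **7** (1999), 323-345.

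[18] W. Takahashi, Fixed point theorems for new nonlinear mappings in a Hilbert space, *J. Nonlinear Convex Anal.*, **11** (2010), 79-88.

[19] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.*, **67** (1945), 83-93.

[20] T. Yoon, J. Kim, J.J. Suh, E.K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, In: *Proc. 41st International Conference on Machine Learning*, PMLR **235** (2024).
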